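\documentclass[11pt]{article}
\usepackage{times}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\texttt{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOm}{\widetilde{\Omega}}
\newcommand{\tTh}{\widetilde{\Theta}}

\begin{document}

\title{The Price of Privacy in Collaborative PAC Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In collaborative PAC learning, $k$ players with different distributions contribute samples to learn one randomized hypothesis that is accurate for all of them. For large hypothesis classes, the overhead compared with learning one task is known to be at most polylogarithmic in $k$. We show that this fails under differential privacy, and we determine what replaces it for finite classes and general bounded losses. Up to logarithmic factors, the worst-case overhead under pure privacy is $k$, so collaborating can cost as much as learning every task separately. Under approximate privacy it is $k^{1/3}$ in the realizable setting and $k^{1/5}$ at constant noise, although the two notions of privacy have the same worst-case cost for one task. These exponents follow from upper and lower bounds that match, up to logarithmic factors, in the class size, the number of players, the accuracy, the noise level and the privacy parameter. For approximate privacy the bounds match when the logarithm of the class size is at least $k^3$.
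\end{abstract}

\section{Introduction}
Learning one model from several data sources is the common goal of federated learning, min-max fair learning and group distributionally robust optimization. Blum, Haghtalab, Procaccia and Qiao~\cite{BHPQ17} formalized its statistical side as \emph{collaborative PAC learning}, which is also called multi-distribution learning. There are $k$ players, each with its own distribution. The learner decides adaptively whom to ask for the next sample, and must output a hypothesis whose error is small for every player. The \emph{overhead} of collaboration is the ratio between the number of samples this takes and the number needed for one task. Treating the players separately gives overhead $k$.

The main finding of the area is that one can do exponentially better. In the realizable setting, Blum et al.\ obtained overhead $O(\ln^2 k)$. Nguyen and Zakynthinou~\cite{NZ18} and Chen, Zhang and Zhou~\cite{CZZ18} improved it to $O(\ln k)$, and \cite{NZ18} also treated the non-realizable setting, where their most accurate algorithms return a distribution over the class. For a finite class $\F$ with $d=\ln|\F|$ and any bounded loss, Haghtalab, Jordan and Zhao~\cite{HJZ22} showed that a distribution over $\F$ with error $\OPT+\alpha$ can be learned from $\tTh((d+k)/\alpha^2)$ samples. Zhang et al.~\cite{ZZCDL24} and Peng~\cite{Peng24} obtained near-optimal bounds for VC classes.

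The standard examples of players are hospitals and banks, whose records are confidential. It is therefore natural to require $(\eps,\delta)$-differential privacy~\cite{DMNS06}. For one task, privacy adds $O(d/(\alpha\eps))$ samples~\cite{MT07,KLNRS11}, and in the worst case allowing $\delta>0$ does not reduce this cost~\cite{SU17}. For several tasks, the closest work that we know of is by Zhou and Bassily~\cite{ZB24}, who study convex losses. The privacy term of their main bound is linear in $k$, and they show that the bound is nearly optimal when every player supplies the same fixed number of samples. However, the gains of collaboration come from sampling the players unequally and adaptively. The question is whether these gains survive privacy.

In this work, we answer the question in the general-loss model of~\cite{HJZ22}. Suppose that $\OPT\le\nu$. For pure privacy ($\delta=0$), we show that the sample complexity is
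\begin{equation}\label{eq:pure}
\tTh\Big(\frac{(d+k)\nu}{\alpha^2}+\frac{k}{\alpha\eps}+\frac{d}{\alpha\eps}\min\Big\{k,\frac1\alpha\Big\}\Big).
\end{equation}
So when $k\le1/\alpha$, the cost of privacy is paid $k$ times, even if one hypothesis is perfect for all players. For approximate privacy, with $0<\delta\le\alpha\eps/k$ and $d\ge k^3$, the sample complexity is
\begin{equation}\label{eq:approx}
\tTh\Big(\frac{d\nu}{\alpha^2}+\frac{d}{\alpha\eps}\,\Gamma\Big),
\qquad\text{where}\quad
\Gamma=\min\Big\{1+(k\eps)^{1/3}+\Big(\frac{k\eps\nu}{\alpha}\Big)^{1/5},\ \frac1{\sqrt\alpha}\Big\}.
\end{equation}
The overhead is then sublinear in $k$, but it can still be polynomial.

The reason is the following. It is expensive to find one hypothesis that is good for all players~\cite{ZZCDL24}, so efficient learners average many hypotheses, each of which may fail on a few players. Without privacy, these hypotheses can share their training data at no cost. With privacy, each of them reveals new information about the data. The exponents in (\ref{eq:pure}) and (\ref{eq:approx}) balance the cost of averaging more hypotheses against the cost of limiting how badly each one fails.

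Sections~\ref{sec:pure} and~\ref{sec:approx} present the algorithms, and Section~\ref{sec:lower} proves the lower bounds. The lower bounds apply to every algorithm in the model, in which the output is a distribution over $\F$. In the special case of binary classification one can also combine hypotheses in other ways, such as by majority vote. Our lower bounds do not cover such outputs, and we return to them in Section~\ref{sec:discussion}.

\section{Model}
A problem consists of a finite class $\F$ with $\ln|\F|\le d$, a set $\mathcal Z$ of examples, and a loss $\ell:\F\times\mathcal Z\to[0,1]$. The error of $f\in\F$ on a distribution $D$ is $\err_D(f)=\E_{z\sim D}\,\ell(f,z)$, and $\err_S(f)$ is its average loss on a sample $S$. For a distribution $p$ over $\F$, let $\err_D(p)=\E_{f\sim p}\,\err_D(f)$. The players have distributions $D_1,\dots,D_k$, and $f^*$ attains
\[\OPT=\min_{f\in\F}\max_{i\in[k]}\err_{D_i}(f).\]
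An algorithm is given $\alpha$ and a number $\nu\in[0,1]$ with $\OPT\le\nu$. It \emph{succeeds} if it returns $p$ with $\err_{D_i}(p)\le\OPT+\alpha$ for all $i$. The realizable setting is $\nu=0$, and $\nu=1$ makes no assumption.

Each player holds a stream of examples. The algorithm repeatedly names a player and receives the next unread example of that stream. It \emph{uses $m$ samples} if it never makes more than $m$ requests. For accuracy, stream $i$ is drawn i.i.d.\ from $D_i$. For privacy, the streams are arbitrary. Since the players see the requests, we define the \emph{transcript} to be the sequence of requests together with the output. The algorithm is \emph{$(\eps,\delta)$-private} if, for any two collections of streams $S,S'$ that differ in one example and any set $E$ of transcripts,
\[\Pr\nolimits_S[E]\le e^\eps\Pr\nolimits_{S'}[E]+\delta.\]

Throughout, $d\ge1$, $\eps\le1$ and $\alpha\le1/40$. We write $C$ for a sufficiently large absolute constant and $x_+=\max\{x,0\}$. The notation $\tO,\tOm,\tTh$ hides factors polylogarithmic in $d$, $k$, $1/\alpha$, $1/\eps$, the inverse failure probability $1/\beta$, and $1/\delta$ when $\delta>0$.

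We use the following standard tools, all of which can be found in~\cite{DR14}. The sensitivity of a function is the most it can change when one example is changed.
\begin{itemize}
\item \emph{Laplace mechanism.} Adding Laplace noise of scale $1/\eta$ to a function of sensitivity $1$ is $(\eta,0)$-private.
\item \emph{Exponential mechanism}~\cite{MT07}. Given scores $Q(u)$ of sensitivity $1$ on a finite set $U$, choosing $u$ with probability proportional to $e^{-\eta Q(u)/2}$ is $(\eta,0)$-private, and $\Pr[Q(u)>\min Q+x]\le|U|e^{-\eta x/2}$.
\item \emph{AboveThreshold}, which we call an \emph{alarm}. It receives up to $t$ adaptively chosen queries of sensitivity $\Delta$. It rings and halts at the first one whose noisy value exceeds a noisy threshold. It is $(\eps,0)$-private, and with probability at least $1-\beta$ all its comparisons are correct up to $8\Delta\ln(2t/\beta)/\eps$.
\item \emph{Composition.} An adaptive sequence of $t$ mechanisms, each $(\eta,0)$-private, is $(t\eta,0)$-private. If each is $(\eta,\delta/(2t))$-private with $\eta\le\eps/(C\sqrt{t\ln(2/\delta)})$, then the sequence is $(\eps,\delta)$-private~\cite{DRV10}.
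\end{itemize}

\section{Sample complexity upper bound for pure privacy}\label{sec:pure}

Both of our algorithms are built on a procedure \textsc{Boost}, which is given a target error $\tau\le\nu+\alpha$. The \emph{violation} of $f$ on player $i$ is
\[v_i(f)=(\err_{D_i}(f)-\tau)_+.\]
As in~\cite{NZ18,CZZ18}, the procedure doubles the weights of players who are served badly, and as in~\cite{ZZCDL24} it keeps its samples from one round to the next. In each round it selects a hypothesis with small weighted \emph{violation}, rather than small weighted error. Violations are nonnegative, so if they never exceed $\sigma$, about $\sigma/\alpha$ rounds suffice. This matters because every round consumes privacy.

\begin{algorithm}[H]
\renewcommand{\thealgorithm}{}
\caption{\textsc{Boost}$(\tau)$, with parameters $t,n,n'$ and a selection rule}
\begin{algorithmic}
\STATE {\bfseries Initialize:} $\gamma:=\alpha/(64\log_2(8k))$; $\sigma:=t\gamma$; for all $i\in[k]$, set $w_i:=1$ and call \textsc{Reset}$(i)$;
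\FOR{$r=1$ {\bfseries to} $t$}
\STATE Define $Q(f):=\sum_{i=1}^k\big(\sum_{z\in S_i}(\ell(f,z)-\tau)\big)_+$;
\STATE Choose $f^{(r)}$ by the selection rule, and abort if the rule returns $\bot$;
\FOR{$i=1$ {\bfseries to} $k$}
\STATE $\hat v_i\gets(\err_{T_i}(f^{(r)})-\tau-\gamma)_+$; \ $a_i\gets a_i+\hat v_i$; \ submit $a_i$ to the alarm of player $i$;
\IF{the alarm rings}
\STATE $w_i\gets2w_i$; abort if $\sum_jw_j>4k$; \textsc{Reset}$(i)$;
\ENDIF
\ENDFOR
\ENDFOR
\STATE {\bfseries return} the uniform distribution on $f^{(1)},\dots,f^{(t)}$;
\STATE
\STATE {\bfseries Procedure} \textsc{Reset}$(i)$
\STATE Draw from player $i$ a fresh training set $S_i$ of size $nw_i$ and a fresh test set $T_i$ of size $n'$;
\STATE $a_i\gets0$; start a new alarm with threshold $4\sigma$, sensitivity $t/n'$ and privacy parameter $\eps$;
\end{algorithmic}
\end{algorithm}

The score $Q$ has sensitivity $1$. The selection rule never reads the test sets. We always take
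\begin{equation}\label{eq:sizes}
n\ge\frac{C(\nu+\alpha)(d+k+\ln(1/\beta))}{k\gamma^2},
\qquad
n'=\Big\lceil C\Big(\frac{\nu+\alpha}{\gamma^2}+\frac1{\gamma\eps}\Big)\ln\frac{2kt}{\beta}\Big\rceil.
\end{equation}
The total weight is at most $4k$, and each doubling raises it by at least $1$. So the training and test sets together contain at most $8kn+4kn'$ examples.

\textbf{Algorithm P} uses $t=\min\{6k,\lceil1/\gamma\rceil\}$ rounds. Its selection rule is the exponential mechanism with score $Q$ and $\eta=\eps/t$. It finds $\tau$ by binary search over the multiples of $\alpha/4$, from $0$ to the first one that is at least $\nu$. To try a value $\tau$, it runs \textsc{Boost}$(\tau)$ on fresh data. If this returns $p$, it draws $n'$ more examples from each player and releases the $k$ empirical errors of $p$ with Laplace noise of scale $1/(n'\eps)$. It accepts if all of them are at most $\tau+\alpha/2$, and it rejects otherwise or if \textsc{Boost} aborted. The search first tries the largest value, and gives up if that is rejected. It ends at an accepted $\tau$ that is $0$ or whose predecessor was rejected, and returns the corresponding $p$.

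\begin{theorem}\label{thm:pure-upper}
For every problem and every $\beta\in(0,1)$, Algorithm P is $(\eps,0)$-private and succeeds with probability at least $1-\beta$ using $m$ samples, where
\[m=\tO\Big(\frac{(d+k)\nu}{\alpha^2}+\frac{k}{\alpha\eps}+\frac{d}{\alpha\eps}\min\Big\{k,\frac1\alpha\Big\}\Big).\]
\end{theorem}

The proof needs a form of Bernstein's inequality and two lemmas about \textsc{Boost}, which we will use again in Section~\ref{sec:approx}.

\begin{lemma}\label{lem:bernstein}
Let $X$ be a sum of independent random variables in $[0,1]$, and let $b\ge0$ and $\Delta>0$. With probability at least $1-2\exp(-\Delta^2/(5(b+\Delta)))$,
\[|X-\E X|\le\Delta+\tfrac12(\E X-b)_+.\]
In that case, $V=(\E X-b)_+$ satisfies $X-b\le\frac32V+\Delta$ and $V\le2(X-b)_++2\Delta$.
\end{lemma}
\begin{proof}
Let $u=\Delta+V/2$. The variance of $X$ is at most $\E X\le b+2u$. So the exponent in Bernstein's inequality for deviation $u$ is at least $u^2/(2b+4u+2u/3)\ge u^2/(5(b+u))$, which is increasing in $u$. The last two inequalities follow by rearranging.
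\end{proof}

\begin{lemma}\label{lem:events}
Let $\tau\ge\OPT$. With probability at least $1-\beta$, the following hold in every round and for every player $i$.
\begin{enumerate}[label=(\alph*)]
\item $Q(f^*)\le\gamma nk$, and every $f$ with $Q(f)\le2\gamma nk$ satisfies $\sum_jw_jv_j(f)\le6\gamma k$.
\item $\hat v_i\le\frac32v_i(f^{(r)})$ and $v_i(f^{(r)})\le2\hat v_i+4\gamma$.
\item The alarm of player $i$ rings only if $a_i\ge3\sigma$, and stays silent only if $a_i\le5\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may think of the training and test sets, for every player and every possible weight, as drawn independently in advance.

(a) Fix $f\in\F$, a set $I\subseteq[k]$, and a weight vector of sum at most $4k$. There are at most $e^d2^k\binom{4k}{k}\le e^d32^k$ choices. Apply Lemma~\ref{lem:bernstein} to $X=\sum_{j\in I}\sum_{z\in S_j}\ell(f,z)$, with $b=\tau\sum_{j\in I}|S_j|\le4\tau nk$ and $\Delta=\gamma nk$. By (\ref{eq:sizes}), its conclusion holds for all choices with probability at least $1-\beta/3$. Note that $Q(f)$ is the maximum of $X-b$ over $I$. For $f^*$ we have $V=0$ for every $I$, so $Q(f^*)\le\Delta$. For a general $f$, take $I=\{j:v_j(f)>0\}$. Then $n\sum_jw_jv_j(f)=V\le2Q(f)+2\Delta$.

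(b) Fix a test set, and consider the modified execution in which its alarm is forced to stay silent. That execution is independent of the test set, and it agrees with the real one until the set is discarded. So we may apply Lemma~\ref{lem:bernstein}, with $b=\tau n'$ and $\Delta=\gamma n'$, to each of the at most $t$ hypotheses of the modified execution. There are at most $k\log_2(8k)$ possible test sets, so the total failure probability is at most $\beta/3$.

(c) With probability at least $1-\beta/3$, all comparisons of all alarms are correct up to $O(t\ln(2kt/\beta)/(n'\eps))$. By (\ref{eq:sizes}), this is at most $t\gamma=\sigma$.
\end{proof}

We call a selected hypothesis $f$ \emph{good} if $Q(f)\le2\gamma nk$ and $\max_iv_i(f)\le\sigma$.

\begin{lemma}\label{lem:boost}
Suppose that the conclusions of Lemma~\ref{lem:events} hold and that every selection returns a good hypothesis. Then \textsc{Boost} does not abort, and its output $p$ satisfies $\err_{D_i}(p)\le\tau+\alpha/4$ for all $i$.
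\end{lemma}
\begin{proof}
Consider the potential $\Phi=\sum_iw_i(1+a_i/(3\sigma))$, which starts at $k$. By (c), doubling $w_i$ and resetting $a_i$ does not increase $\Phi$. By (a) and (b), the updates of the $a_i$ in one round increase it by
\[\frac1{3\sigma}\sum_iw_i\hat v_i\le\frac{9\gamma k}{3\sigma}=\frac{3k}{t}.\]
Hence $\sum_iw_i\le\Phi\le4k$ throughout, and the procedure does not abort.

Since $w_i\le4k$, player $i$ uses at most $\log_2(8k)$ alarms. Under each of them, $a_i$ reaches at most $5\sigma+\frac32\sigma\le7\sigma$. By (b),
\[\err_{D_i}(p)-\tau\le\frac1t\sum_{r=1}^tv_i(f^{(r)})\le\frac{14\sigma\log_2(8k)}{t}+4\gamma\le16\gamma\log_2(8k)=\frac\alpha4.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure-upper}]
We first prove privacy. Take two collections of streams that differ in one example, and condition on the execution up to the moment at which that example is read. This part has the same law in both cases, and it determines the role of the example. If the example enters a test set, only one alarm reads it, and the rest of the algorithm merely chooses the queries of that alarm. If it enters a training set, it is read only by at most $t$ selections, which together are $(\eps,0)$-private. Otherwise it is read by one Laplace mechanism. All later requests, and the output, are determined by the released values.

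For accuracy, take the least integer $n$ that satisfies (\ref{eq:sizes}) and $\gamma nk\ge(2t/\eps)(d+\ln(t/\beta))$. Suppose that $\tau\ge\OPT$. With probability at least $1-2\beta$, Lemma~\ref{lem:events} holds and every selected $f$ has $Q(f)\le Q(f^*)+\gamma nk\le2\gamma nk$. Since $w_i\ge1$, part (a) gives $v_i(f)\le\min\{6\gamma k,1\}\le\sigma$. So every selection is good, and Lemma~\ref{lem:boost} applies.

For the acceptance test, apply Lemma~\ref{lem:bernstein} with $b=(\tau+\alpha)n'$ and $\Delta=\gamma n'$. With probability at least $1-\beta$ its conclusion holds for all players, and all the Laplace noise is at most $\gamma$ in absolute value. The test then accepts if $\max_i\err_{D_i}(p)\le\tau+\alpha/4$, and rejects if $\max_i\err_{D_i}(p)>\tau+3\alpha/4$. Thus no $\tau\ge\OPT$ is rejected, the search ends with $\tau\le\OPT+\alpha/4$, and its output has error at most $\OPT+\alpha$. There are $O(\ln(1/\alpha))$ trials, so we divide $\beta$ by $O(\ln(1/\alpha))$.

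Finally, each trial uses at most $8kn+5kn'$ samples, which is
\[\tO\Big(\frac{(d+k)(\nu+\alpha)}{\alpha^2}+\frac{k}{\alpha\eps}+\frac{td}{\alpha\eps}\Big).\]
Substituting $t$ and using $\eps\le1$ gives the bound.
\end{proof}

\section{Sample complexity upper bound for approximate privacy}\label{sec:approx}

Under approximate privacy, $t$ rounds cost a factor $\sqrt t$ instead of $t$. This alone replaces the factor $\min\{k,1/\alpha\}$ by its square root. To do better we need fewer rounds, and therefore a smaller bound $\sigma$ on the violations. Without privacy, $\tO(d(\nu+\sigma)/\sigma^2)$ samples per player suffice to discard every hypothesis with a violation above $\sigma$. Doing this with the exponential mechanism would add $d/(\sigma\eps)$ samples for \emph{each} player. We show that this cost can instead be shared among the players.

Each player charges each hypothesis a \emph{price} that grows with its violation, and small prices can be computed from few samples. The selection rule maintains a public vector $x$ of budgets. It raises some budgets if doing so makes exponentially more hypotheses affordable. This cannot happen often, because there are at most $e^d$ hypotheses. When it stops, the hypotheses that lie well beyond the budgets, but close enough to be priced, have negligible weight. So the rule can cut off there, without learning any higher prices. Testing for stability before releasing an answer follows propose-test-release~\cite{DL09} and the large margin mechanism~\cite{CHS14}. Here the test also decides which players are sampled.

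We now define the prices. Given $\eta\le1/4$ and $\delta'\in(0,1)$, let $K=k+1$, and let $R$ be the least integer such that
\begin{equation}\label{eq:R}
R\ge1+\frac{d}{k\eta}
\qquad\text{and}\qquad
\eta R\ge24K\ln\frac{16K(R+1)^K}{\delta'}.
\end{equation}
Let $J=\lceil\log_2(2k)\rceil$, $s=\sigma/(3J+3)$, and $n_0=\lceil C(\tau+\sigma)(d+\ln(2k/\beta))/s^2\rceil$. For $j=0,\dots,J$, let $R_j=3R\cdot2^j$. Player $i$ has a \emph{screening set} $B_{i,j}$ of size $n_0+\lceil R_j/s\rceil$. It is drawn only when it is first needed, and it is then kept for the rest of \textsc{Boost}. Define
\[c_{i,j}(f)=\min\Big\{R_j,\ \Big\lceil\Big(\sum_{z\in B_{i,j}}\big(\ell(f,z)-\tau-(3j+1)s\big)\Big)_+\Big\rceil\Big\}.\]

Vectors in $\mathbb N^K$ are indexed by $0,\dots,k$ and compared coordinatewise, and $|x|$ is the sum of the coordinates. For $x\in\mathbb N^K$ with $|x|\le d/\eta\le kR$, let $J_i(x)$ be the least $j$ with $R_j>x_i+2R$. Since $R_J\ge6kR$, we have $J_i(x)\le J$. The price vector $c^x(f)$ is given by
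\[c^x_0(f)=\lceil(Q(f)-\gamma nk)_+\rceil,
\qquad
c^x_i(f)=\sum_{j\le J_i(x)}c_{i,j}(f)\quad(i\in[k]).\]
For $u\in\mathbb N^K$, let $Z^x(u)=|\{f\in\F:c^x(f)\le u\}|$, and define the \emph{deficit} of $u$ by
\[\rho^x(u)=\min\Big(\{R\}\cup\big\{|a|:a\in\mathbb N^K,\ Z^x(u+a)\ge e^{\eta|u|}\big\}\Big).\]

\begin{algorithm}[H]
\renewcommand{\thealgorithm}{}
\caption{\textsc{Select}}
\begin{algorithmic}
\STATE {\bfseries Initialize:} $x:=0$; \ $Y:=\{y\in\{0,\dots,R\}^K:|y|\ge R-1\}$;
\FOR{at most $K$ iterations}
\STATE Draw any screening sets that are needed for $c^x$ and are still missing;
\STATE Choose $u\in x+Y$ by the exponential mechanism with score $\rho^x$ and parameter $\eta/K$;
\STATE $\hat\rho\gets\rho^x(u)+{}$Laplace noise of scale $K/\eta$;
\IF{$\hat\rho\le R/6$}
\STATE $x\gets u$; \ {\bfseries return} $\bot$ if $|x|>d/\eta$;
\ELSE
\STATE $\mu(f)\gets e^{-2\eta|(c^x(f)-x)_+|}$ if $c^x(f)\le x+(R-1)\one$, and $\mu(f)\gets0$ otherwise;
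\STATE $\mu(\bot)\gets e^{\eta|x|-3\eta R/4}$;
\STATE {\bfseries return} an element of $\F\cup\{\bot\}$ drawn with probability proportional to $\mu$;
\ENDIF
\ENDFOR
\STATE {\bfseries return} $\bot$;
\end{algorithmic}
\end{algorithm}

\textbf{Algorithm A} is Algorithm P with the following changes, where $\Gamma$ is defined in (\ref{eq:approx}). If $\Gamma=\alpha^{-1/2}$, it takes $t=\lceil1/\gamma\rceil$ and keeps the exponential mechanism. Otherwise it takes $t=\lceil\Gamma^2\rceil$ and uses \textsc{Select} with $\delta'=\min\{\delta,\beta\}/(2t)$. In both cases $\eta=\eps/(6C\sqrt{t\ln(2/\delta)})$.

\begin{theorem}\label{thm:approx-upper}
For every problem and all $\beta,\delta\in(0,1)$, Algorithm A is $(\eps,\delta)$-private and succeeds with probability at least $1-\beta$ using $m$ samples, where
\[m=\tO\Big(\frac{(d+k)\nu}{\alpha^2}+\frac{d+k^3}{\alpha\eps}\,\Gamma\Big).\]
\end{theorem}

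We analyze the privacy and the accuracy of \textsc{Select} separately. Call an execution \emph{regular} if, in every iteration, $\rho^x(u)$ is within $R/12$ of its minimum over $x+Y$, and $|\hat\rho-\rho^x(u)|\le R/12$. By (\ref{eq:R}), on any data an execution is irregular with probability at most
\begin{equation}\label{eq:regular}
K\big(|Y|e^{-\eta R/(24K)}+e^{-\eta R/(12K)}\big)\le\delta'/8.
\end{equation}

\begin{lemma}\label{lem:select-private}
\textsc{Select} is $(6\eta,\delta')$-private, and so is its continuation from the start of any iteration.
\end{lemma}
\begin{proof}
Let $S,S'$ differ in one example, and mark the quantities computed from $S'$ with a prime. The example belongs to at most one set. So in any iteration there is a coordinate $j$ such that, for all $f$, the two price vectors differ only in coordinate $j$, and by at most $1$. Hence $Z'^x(u+e_j)\ge Z^x(u)$, and symmetrically. It follows that $\rho^x(u)$ has sensitivity $1$. The \emph{path}, by which we mean the sequence of pairs $(u,\hat\rho)$, is therefore $(2\eta,0)$-private. It determines all requests.

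Consider a path that reaches the final draw with budgets $x$. Call it \emph{safe} if, on the data $S$,
\[Z^x(x+y)<e^{\eta|x|+\eta|y|}\qquad\text{for all }y\in Y.\]
If this fails, then some point of $x+Y$ has deficit $0$, and a regular execution would have had $\hat\rho\le R/6$. So under $S$ the unsafe paths have probability at most $\delta'/8$.

Fix a safe path. Let $\partial$ be the set of hypotheses that lie in the support of exactly one of $\mu$ and $\mu'$. For $f\in\partial$, the vector $y=(c^x(f)-x)_+$ has all coordinates at most $R$ and some coordinate at least $R-1$. So $y\in Y$, and
\[\sum_{f\in\partial}e^{-2\eta|(c^x(f)-x)_+|}\le\sum_{y\in Y}Z^x(x+y)e^{-2\eta|y|}\le|Y|e^{\eta|x|-\eta(R-1)}=\zeta\,\mu(\bot),\]
where $\zeta=|Y|e^{\eta-\eta R/4}\le\delta'/8$ by (\ref{eq:R}). Let $M$ and $M'$ be the total masses of $\mu$ and $\mu'$, including $\bot$. The last display gives $\mu(\partial)\le\zeta M$ and $\mu'(\partial)\le e^{2\eta}\zeta M$. Outside $\partial$, the two measures agree up to a factor $e^{2\eta}$. Thus $M'\le e^{2\eta}(1+\zeta)M$, and for every set $E$ of outcomes,
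\[\frac{\mu(E)}{M}\le\zeta+e^{4\eta}(1+\zeta)\frac{\mu'(E)}{M'}\le e^{4\eta}\frac{\mu'(E)}{M'}+4\zeta.\]
Integrating over paths gives the multiplicative factor $e^{2\eta}e^{4\eta}$ and the additive term $\delta'/8+4\zeta\le\delta'$. The argument did not use the initial value of $x$.
\end{proof}

For accuracy, apply Lemma~\ref{lem:bernstein} to each screening set $B_{i,j}$, with $b=(\tau+\sigma)|B_{i,j}|$ and $\Delta=s|B_{i,j}|$. By the choice of $n_0$, with probability at least $1-\beta$, all $f,i,j$ satisfy
\begin{equation}\label{eq:screen}
|\err_{B_{i,j}}(f)-\err_{D_i}(f)|\le s+\tfrac12(\err_{D_i}(f)-\tau-\sigma)_+.
\end{equation}

\begin{lemma}\label{lem:select-good}
Suppose that $\tau\ge\OPT$, that $Q(f^*)\le\gamma nk$, that $n\ge2R/\gamma$, and that (\ref{eq:screen}) holds. Then \textsc{Select} returns a good hypothesis with probability at least $1-\delta'$.
\end{lemma}
\begin{proof}
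Since $\sigma=(3J+3)s$ and $s|B_{i,j}|\ge R_j$, inequality (\ref{eq:screen}) implies
\begin{equation}\label{eq:steps}
v_i(f)\le3js\ \Longrightarrow\ c_{i,j}(f)=0,
\qquad\quad
v_i(f)>3(j+1)s\ \Longrightarrow\ c_{i,j}(f)=R_j.
\end{equation}
Let $c(f)$ be the full price vector, which uses all $j\le J$, and let $Z(u)=|\{f:c(f)\le u\}|$. Then $c(f^*)=0$. If $c_i(f)\ne c_i^x(f)$, then $c_{i,j}(f)>0$ for some $j>J_i(x)$. By (\ref{eq:steps}), the term with index $J_i(x)$ then equals $R_{J_i(x)}$, so both prices exceed $x_i+2R$. Consequently, for $u\le x+2R\one$, we have $c^x(f)\le u$ if and only if $c(f)\le u$.

In a regular execution, every move goes to a point of deficit at most $R/6+R/12=R/4$. So the following invariant is preserved:
\[\text{there is }a\in\mathbb N^K\text{ with }|a|\le R/4\text{ and }Z(x+a)\ge e^{\eta|x|}.\]
It holds initially because $c(f^*)=0$, and it implies $|x|\le d/\eta$. Every move raises $|x|$ by at least $R-1\ge d/(k\eta)$. Hence there are at most $k$ moves, and the final draw is reached. By the invariant, $\mu(\F)\ge e^{\eta|x|-\eta R/2}$, so $\bot$ is drawn with probability at most $e^{-\eta R/4}\le\delta'/8$.

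Every coordinate of the price of the returned $f$ is at most $|x|+R\le2kR$. Coordinate $0$ gives $Q(f)\le\gamma nk+2kR\le2\gamma nk$. Coordinate $i$ gives $c_{i,J}(f)<R_J$, and so $v_i(f)\le\sigma$ by (\ref{eq:steps}). Together with (\ref{eq:regular}), this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx-upper}]
Privacy follows as in Theorem~\ref{thm:pure-upper}. The only change is that an example in a training or screening set is read by at most $t$ selections, each of which is $(6\eta,\delta/(2t))$-private. By composition they are together $(\eps,\delta)$-private.

If $\Gamma=\alpha^{-1/2}$, the rest of the proof of Theorem~\ref{thm:pure-upper} applies with $1/\eta=\tO(\Gamma/\eps)$ in place of $t/\eps$. Otherwise, take the least integer $n\ge2R/\gamma$ that satisfies (\ref{eq:sizes}). For $\tau\ge\OPT$, Lemmas~\ref{lem:events} and~\ref{lem:select-good} and inequality (\ref{eq:screen}) show that the hypotheses of Lemma~\ref{lem:boost} hold with probability at least $1-3\beta$. The binary search is analyzed as before.

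It remains to count the samples of one trial. By (\ref{eq:R}), $kR=\tO((d+k^3)\Gamma/\eps)$, so the training and test sets fit the claimed bound. For the screening sets, the definition of $J_i(x)$ gives $2^{J_i(x)}\le2+x_i/R$. Since $|x|\le kR$ whenever sets are drawn, one call of \textsc{Select} uses sets with $\sum_i\sum_{j\le J_i(x)}R_j\le18kR$. Each screening set is drawn at most once, so all $t$ calls together draw at most
\[k(J+1)(n_0+1)+\frac{18tkR}{s}=\tO\Big(\frac{kd\nu}{t^2\alpha^2}+\frac{kd}{t\alpha}+\frac{kR}{\alpha}\Big)\]
examples. The first two terms equal $\frac{d}{\alpha\eps}\big(\frac{k\eps\nu}{\alpha t^2}+\frac{k\eps}{t}\big)$. Since $t\ge\Gamma^2$, $k\eps\nu/\alpha\le\Gamma^5$ and $k\eps\le\Gamma^3$, they are at most $2d\Gamma/(\alpha\eps)$.
\end{proof}

\section{Sample complexity lower bounds}\label{sec:lower}

In this section an example is a subset $z\subseteq\F$, and $\ell(f,z)=1$ if $f\in z$ and $\ell(f,z)=0$ otherwise. Every problem with a $\{0,1\}$-valued loss is a special case of this one.

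\begin{theorem}\label{thm:pure-lower}
Let $d\ge C\ln^2(2k)$ and $|\F|=\lfloor e^d\rfloor$. If an $(\eps,0)$-private algorithm uses $m$ samples and succeeds with probability at least $9/10$ whenever $\OPT\le\nu$, then
\[m=\tOm\Big(\frac{(d+k)\nu}{\alpha^2}+\frac{k}{\alpha\eps}+\frac{d}{\alpha\eps}\min\Big\{k,\frac1\alpha\Big\}\Big).\]
\end{theorem}

\begin{theorem}\label{thm:approx-lower}
In the same setting, an $(\eps,\delta)$-private algorithm with $\delta\le\alpha\eps/k$ needs
\[m=\tOm\Big(\frac{(d+k)\nu}{\alpha^2}+\frac{d}{\alpha\eps}\,\Gamma\Big).\]
\end{theorem}

We may prove each term separately, and we may use a smaller class, since hypotheses can be duplicated. The first term does not depend on privacy. For accuracy $\alpha<1/8$ and failure probability below $1/8$, any algorithm needs $\Omega((d+k)/\alpha^2)$ samples when $\OPT$ is unrestricted~\cite{HJZ22}. Replace each example of such an instance by the empty set with probability $1-\nu$. This multiplies all errors by $\nu$, and $m$ requests consume at most $100\nu m$ of the original examples with probability $0.99$. So $m=\Omega((d+k)\nu/\alpha^2)$ when $\nu\ge10\alpha$. For $\nu<10\alpha$, the term is $O((d+k)/\alpha)$. Its part $d/\alpha$ is dominated by the last term of each theorem. Its part $k/\alpha$ is proved at the start of the next subsection.

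\subsection{Pure privacy}

We use the following form of group privacy. Fix a sequence of requests, and let $E$ be a set of transcripts with that sequence. If two collections of streams $S,S'$ differ in at most $A$ of the requested positions, then
\begin{equation}\label{eq:group}
\Pr\nolimits_S[E]\le e^{\eps A}\Pr\nolimits_{S'}[E].
\end{equation}
Indeed, $\Pr_S[E]$ depends only on the requested positions, so we may assume that $S$ and $S'$ agree elsewhere.

For the term $k/(\alpha\eps)$, take $\F=\{f_0,f_1\}$ and run the algorithm on streams of empty sets. There are a player $i$ and a hypothesis $f_b$ such that, with probability at least $1/4$, player $i$ gets at most $2m/k$ requests and $p(f_b)\ge1/2$. Now let each example of player $i$ be $\{f_b\}$ with probability $3\alpha$. Then $\OPT=0$, and the event above is a failure. By (\ref{eq:group}) and Jensen's inequality, its probability is at least $\frac14e^{-6\alpha\eps m/k}$. Hence $m=\Omega(k/(\alpha\eps))$. Without any privacy assumption its probability is at least $\frac14(1-3\alpha)^{2m/k}$, which gives $m=\Omega(k/\alpha)$.

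The main term comes from a packing argument in the spirit of~\cite{HT10}, carried out on many scales at once. Hypotheses of level $j$ fail on some player by about $2^j\alpha$, so a successful output that relies on them must contain about $2^j$ of them. Hypotheses of level $j+1$ are exponentially more common. A few examples of a rarely sampled player are all that distinguishes the two levels.

\begin{proof}[Proof of Theorem~\ref{thm:pure-lower}]
Let $L\ge0$ be the largest integer such that $\kappa=2^L$ satisfies $\kappa\le k$ and $8(L+1)\alpha\kappa\le1$. Then $\kappa=\tOm(\min\{k,1/\alpha\})$. We prove that, already for $\nu=0$,
\begin{equation}\label{eq:pure-explicit}
m\ge\frac{\kappa d}{256(L+1)^2\alpha\eps}.
\end{equation}

\emph{The instance.} Let $q=4(L+1)\alpha$ and $\Lambda=d/(2(L+1))$. A \emph{pattern} is a vector $\pi\in\{0,\dots,\kappa\}^L\times\{0,1\}$. Its \emph{level} is the index of its last nonzero coordinate, or $0$ if there is none. Give each $f\in\F$ an independent pattern $\pi(f)$, where each pattern has probability proportional to $e^{\Lambda\cdot\text{level}}$. An example of a player $i\le\kappa$ is
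\begin{itemize}
\item $\{f:\pi_j(f)=i\}$ with probability $q2^j$, for each $j\in[L]$ (we say it has \emph{layer} $j$);
\item $\{f:\pi_{L+1}(f)=1\}$ with probability $q$ (layer $L+1$);
\item the empty set otherwise.
\end{itemize}
The probabilities of the layers sum to at most $2q\kappa\le1$. The other players have only empty examples. The layers of all stream entries are drawn independently of the patterns. The zero pattern has probability at least $e^{-d/2}/(2(\kappa+1)^L)\ge10/|\F|$. So $\OPT=0$ with probability at least $1-e^{-10}$.

\emph{A successful output is spread within some level.} Let $g=1/(2(L+1))$, and suppose that $p$ has error at most $\alpha$ for every player. Level $L+1$ has mass at most $\alpha/q\le1/2$. So some level $j\in\{0,\dots,L\}$ has mass at least $g$. If $j\ge1$, each hypothesis of that level has error at least $q2^j$ for some player, so its mass is at most $\alpha/(q2^j)=g/2^{j+1}$. In either case,
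\begin{equation}\label{eq:spread}
\text{$2^j$ independent draws from $p$ are distinct and of level $j$ with probability at least $(g/2)^{2^j}$.}
\end{equation}

\emph{Few examples separate consecutive levels.} Fix a player $i\le\kappa$ who receives at most $m/\kappa$ requests in expectation over the instance and the execution. With probability at least $3/4$, this player receives at most $4m/\kappa$ requests. For $j<L$, let $A_j$ be the number of examples of layer $j+1$ that are read from player $i$. Let $A_L$ be the number of examples of layer $L+1$ that are read from all players. On the event just described, each $A_j$ is bounded by a binomial variable of mean at most $8qm2^j/\kappa$. A binomial variable $X$ satisfies $\E e^X\le e^{2\E X}$. So, with probability at least $3/4-1/10$,
\begin{equation}\label{eq:few}
A_j\le\Delta_j:=16qm2^j/\kappa+\ln(10(L+1))\qquad\text{for all }j\in\{0,\dots,L\}.
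\end{equation}

With probability at least $1/2$, we have $\OPT=0$, the algorithm succeeds, and (\ref{eq:few}) holds. Hence there is a fixed $j$ for which (\ref{eq:spread}) and $A_j\le\Delta_j$ both hold with probability at least $g$. Let $h=2^j$, and let the algorithm also output a tuple $\mathbf f$ of $h$ independent draws from $p$. This preserves privacy. Let $G$ be the event that the entries of $\mathbf f$ are distinct and of level $j$, and that $A_j\le\Delta_j$. Then $\Pr[G]\ge g(g/2)^h$.

\emph{Raising the level.} Fix a tuple $\mathbf f$ of distinct hypotheses, and an assignment $\pi$ of patterns under which they all have level $j$. Obtain $\pi'$ by changing coordinate $j+1$ of these $h$ patterns from $0$ to $i$, or to $1$ if $j=L$. For fixed $\mathbf f$ the map $\pi\mapsto\pi'$ is injective, and $\Pr[\pi']=e^{h\Lambda}\Pr[\pi]$. If we keep the layers of all entries fixed, the only requested examples that can change are those counted by $A_j$. We apply (\ref{eq:group}) to each request sequence with $A_j\le\Delta_j$ and average over the layers. This gives
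\[\Pr[\mathbf f,\ A_j\le\Delta_j\mid\pi]\le e^{\eps\Delta_j}\Pr[\mathbf f\mid\pi'].\]
Multiplying by $\Pr[\pi]$ and summing over $\mathbf f$ and $\pi$ yields $\Pr[G]\le e^{\eps\Delta_j-h\Lambda}$.

Comparing the two bounds on $\Pr[G]$ and dividing the exponents by $h$, we get
\[\Lambda\le16\eps qm/\kappa+3\ln(10(L+1)).\]
Since $d\ge C\ln^2(2k)$, the last term is at most $\Lambda/2$. This proves (\ref{eq:pure-explicit}).
\end{proof}

\subsection{Approximate privacy}

Here we force the learner to choose between two expensive tasks. The first is to locate the few hypotheses that fail on nobody. This is hard even without privacy, as in the lower bound for proper learning in~\cite{ZZCDL24}. The second is to select many hypotheses privately. For that we adapt the fingerprinting argument of Steinke and Ullman~\cite{SU17} to adaptive requests.

\begin{lemma}\label{lem:fingerprint}
Let $\lambda>0$, draw $u_f\sim\mathrm{Beta}(\lambda,\lambda)$ independently for $f\in\F$, and set $\theta_f=1-2u_f$. Suppose that each stream entry is independently \emph{informative} with probability $q$, in which case it contains each $f$ independently with probability $u_f$. Suppose that the other entries are independent of $\theta$. If an $(\eps,\delta)$-private algorithm uses $m$ samples and returns a vector $p\in\mathbb R^\F$ with $\|p\|_1\le1$ and $\|p\|_2\le b$, then
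\[\lambda\,\E\langle p,\theta\rangle\le qm(\eps b+2k\delta).\]
\end{lemma}
\begin{proof}
Only the first $m$ entries of each stream matter. Condition on which of them are informative, and on the values of the others. For an informative entry $e$, let $\xi_{e,f}=-1$ if it contains $f$, and $\xi_{e,f}=1$ otherwise. Given $\theta$, these are independent with means $\theta_f$. The function $g_f(\theta)=\E[p_f\mid\theta]$ is a polynomial, and differentiating the likelihood gives
\[(1-\theta_f^2)\frac{\partial g_f}{\partial\theta_f}=\E\Big[p_f\sum_e(\xi_{e,f}-\theta_f)\Bigm|\theta\Big].\]
The density of $\theta_f$ is proportional to $(1-\theta_f^2)^{\lambda-1}$. By integration by parts, the left side has expectation $2\lambda\E[\theta_fg_f]$. Summing over $f$,
\begin{equation}\label{eq:stein}
2\lambda\,\E\langle p,\theta\rangle=\sum_e\E\langle p,\xi_e-\theta\rangle.
\end{equation}

Fix $\theta$ and $e$. Executions that do not read $e$ contribute zero to its term, because their probabilities do not depend on $\xi_e$. Let $X=\langle p,\xi_e-\theta\rangle$ if $e$ is read, and $X=0$ otherwise. Define $X'$ in the same way, with the same $\xi_e$, but from an execution in which entry $e$ is replaced by an independent copy. Both variables lie in $[-2,2]$. By independence, $\E X'=0$ and $\E|X'|\le b\Pr[e\text{ is read}]$. Privacy gives
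\[\E X_+\le e^\eps\,\E X'_++2\delta
\qquad\text{and}\qquad
\E(-X)_+\ge e^{-\eps}\,\E(-X')_+-2\delta.\]
Therefore $\E X\le\sinh(\eps)\,\E|X'|+4\delta\le2\eps b\Pr[e\text{ is read}]+4\delta$. In expectation there are $qkm$ informative entries, and at most $qm$ of them are read. Substituting into (\ref{eq:stein}) proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx-lower}]
We show that for $k\ge4$ and every $\sigma\in(0,1/4]$,
\begin{equation}\label{eq:dichotomy}
m=\tOm\Big(\min\Big\{\frac{kd(\nu+\sigma)}{\sigma^2},\ \frac{d}{\alpha\eps}\sqrt{\frac\sigma\alpha}\Big\}\Big).
\end{equation}
Let $M=\lfloor\sqrt{e^d/k}\rfloor$. Then $\ln M\ge d/4$, and $M$ exceeds a large constant. We may assume that $m\le k(\nu+\sigma)\ln M/(3200\sigma^2)$, since otherwise (\ref{eq:dichotomy}) holds.

\emph{The null instance.} Use the class $[k]\times[M]\times[M]$. The first coordinate of a hypothesis is its \emph{type}, and the sets $\{i\}\times\{j\}\times[M]$ are \emph{blocks}. Let $q=20\alpha\le1/2$, $\omega=1/(100m)$ and $\lambda=\ln M/(2\ln(1/\omega))$. Draw $u$, $\theta$ and the informative examples as in Lemma~\ref{lem:fingerprint}. A non-informative example of player $i$ is a union of blocks. Each block is included independently, with probability $\nu/2+\sigma$ if it has type $i$ and with probability $\nu/2$ otherwise. Thus
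\[\err_{D_i}(f)=qu_f+(1-q)\big(\nu/2+\sigma\cdot1[f\text{ has type }i]\big).\]

\emph{The planted instances.} To plant at player $i$, choose a uniformly random block of type $i$ and make two changes. First, lower the inclusion probability of this block for player $i$ to $\nu/2$. Second, let $f^*$ be the member of the block with the smallest $u_f$, and remove $f^*$ from all informative examples. Now $\OPT=(1-q)\nu/2\le\nu$, so the algorithm succeeds with probability at least $0.9$.

On $[0,1/2]$, the factor $(1-x)^{\lambda-1}$ of the Beta density lies between $2^{-\lambda}$ and $2$. It follows that $\Pr[u_f\le\omega]\ge\omega^\lambda/4=M^{-1/2}/4$. So $u_{f^*}\le\omega$ with probability at least $0.99$. In that case, success implies $\langle p,u\rangle\le\alpha/q+\omega\le0.06$, and it implies that every type other than $i$ has mass at most $\alpha/((1-q)\sigma)$. Hence it implies the event
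\[G_i=\big\{\langle p,\theta\rangle\ge0.88,\text{ and every type other than $i$ has mass at most }2\alpha/\sigma\big\}.\]

\emph{Passing to the null instance.} Suppose that player $i$ receives at most $2m/k$ requests in expectation under the null instance. At least two players have this property. We undo the two changes in turn.

If $u_{f^*}\le\omega$, undoing the second change affects a requested example with probability at most $m\omega=0.01$. For the first change, let $N=\lfloor200m/k\rfloor$. Consider $\theta$, the first $N$ entries of stream $i$, and all other streams, together with the record of which entries are informative. The likelihood ratio of these data with respect to the null instance is an average of $M$ variables, one for each block. Given that record, the variables are independent and have mean $1$. Each has second moment at most
\[\Big(1+\frac{\sigma^2}{(\nu/2+\sigma)(1-\nu/2-\sigma)}\Big)^N\le\exp\Big(\frac{8N\sigma^2}{\nu+\sigma}\Big)\le\sqrt M.\]
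So the total variation distance is at most $M^{-1/4}\le0.01$. Finally, the null execution reads more than $N$ entries of stream $i$ with probability at most $0.01$. Altogether, $G_i$ has probability at least $0.9-4\cdot0.01=0.86$ under the null instance.

\emph{Fingerprinting.} Apply this to two different players. Under the null instance, with probability at least $0.72$, we have $\langle p,\theta\rangle\ge0.88$ and \emph{every} type has mass at most $2\alpha/\sigma$. Replace $p$ by the zero vector whenever some type has larger mass. This preserves privacy. The new output has $\|p\|_2\le b:=\sqrt{2\alpha/\sigma}$, and
\[\E\langle p,\theta\rangle\ge0.72\cdot0.88-0.28\ge1/3.\]
Since $2k\delta\le2\alpha\eps\le\eps b$, Lemma~\ref{lem:fingerprint} gives $\lambda/3\le2qm\eps b$. That is, $m\ln(100m)=\Omega(d/(\alpha\eps b))$, which proves (\ref{eq:dichotomy}).

\emph{Choosing $\sigma$.} With $\sigma=0$ the first change is void, and the same argument with $b=1$ gives $m=\tOm(d/(\alpha\eps))$ for every $k\ge1$. Together with the first term of the theorem, this covers the cases $\Gamma<3$ and $k<4$, because then $\Gamma=O(1+\eps\nu/\alpha)$. Otherwise, take $\sigma=\alpha\Gamma^2/4\le1/4$. The second quantity in (\ref{eq:dichotomy}) is $d\Gamma/(2\alpha\eps)$, and the first is
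\[\frac{d}{\alpha\eps}\Big(\frac{16k\eps\nu}{\alpha\Gamma^4}+\frac{4k\eps}{\Gamma^2}\Big).\]
This is also $\Omega(d\Gamma/(\alpha\eps))$, since $\Gamma\ge3$ implies $\Gamma\le3\max\{(k\eps)^{1/3},(k\eps\nu/\alpha)^{1/5}\}$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Table~\ref{table} collects the bounds for $d\ge k^3$. The first row is the non-private rate, which \textsc{Boost} attains if all noise is removed. The last two columns give the largest ratio, over $\alpha$ and $\eps$, between the sample complexity for $k$ tasks and that for one task under the same privacy requirement.

\begin{table}[H]
\caption{Sample complexity and worst-case overhead, up to logarithmic factors}\label{table}
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{llcc}
\toprule
 & Sample complexity & Overhead, $\nu=0$ & Overhead, $\nu=1$\\
\midrule
No privacy & $\frac{d\nu}{\alpha^2}+\frac d\alpha$ & $1$ & $1$\\
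Approximate privacy & $\frac{d\nu}{\alpha^2}+\frac{d}{\alpha\eps}\,\Gamma$ & $k^{1/3}$ & $k^{1/5}$\\
Pure privacy & $\frac{d\nu}{\alpha^2}+\frac{d}{\alpha\eps}\min\{k,\frac1\alpha\}$ & $k$ & $k$\\
\bottomrule
\end{tabular}
\end{table}

When $\alpha\le1/k$, the worst overheads are attained at $\eps=1$ for $\nu=0$, and at $\eps=\alpha$ for $\nu=1$. The two notions of privacy are furthest apart when $\eps\le\alpha/k$. There $\Gamma=O(1)$, so collaboration is again almost free under approximate privacy, while pure privacy still pays the full factor $k$.

The algorithms of~\cite{NZ18} that average their hypotheses need about $1/\alpha$ times more samples than the ones that take a majority vote. Without privacy this factor can be avoided. Theorem~\ref{thm:pure-lower} shows that under pure privacy, with $k\ge1/\alpha$, every algorithm that averages must pay it. In realizable binary classification, the majority vote does not. Algorithm R1 of~\cite{NZ18} uses each example once, so it keeps its logarithmic overhead when it is run with the exponential mechanism and noisy tests.

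Two questions remain open. The first is whether, in non-realizable binary classification, a private learner that may output an arbitrary randomized classifier can reach error $\OPT+\alpha$ with polylogarithmic overhead. Our upper bounds apply to such learners, but our lower bounds do not. The second is whether the term $k^3$ in Theorem~\ref{thm:approx-upper} can be reduced, so that the bounds for approximate privacy also match for small classes.

\end{document}
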